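\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An Elementary Proof of Secure Gaussian Source-Channel Separation With Side Information at the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ Gaussian source is sent, at one channel use per sample, over a Gaussian wiretap channel whose intended receiver has Gaussian side information and less noise than the eavesdropper. The encoder may randomize, and the asymptotic leakage rate is held to a level between zero and the capacity of the eavesdropper's channel. Bagherikaram and Plataniotis gave the minimum mean-squared distortion for this problem and showed that separate source and channel coding attains it. A short, self-contained proof of their theorem, including the converse, is presented here. The simplification is in the Wyner-Ziv code: the encoder and the decoder each take the first point of a shared list that falls in a ball, and the chance that they disagree is bounded using the mean of a geometric random variable. No coding theorem is quoted, and no typical set, Markov lemma or Poisson process is needed. The same argument yields a hybrid digital-analog scheme that is optimal at the designed SNR and improves when the actual SNR, known to the receiver, is higher.
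\end{abstract}

\section{Introduction}

Information theoretic secrecy goes back to Shannon \cite{Sh49a}. In \cite{Wy75}, Wyner showed that channel noise can take the place of a secret key, and the secrecy capacity of the Gaussian wiretap channel was found in \cite{LH78}. These works concern discrete messages. An analog source has to be reproduced approximately, often by a receiver that already holds a correlated signal. The rate needed to describe a source to such a receiver was determined in \cite{WZ76,Wy78}.

Several works combine lossy coding with secrecy. In \cite{Ya97}, a distortion criterion is added to the Shannon cipher system. In \cite{Me08}, a separation theorem is proved for a degraded wiretap channel with degraded side information, and \cite{VPS} studies the problem without degradedness. In \cite{BP}, Bagherikaram and Plataniotis treat the Gaussian case with side information at the intended receiver. Their main theorem \cite[Theorem~2]{BP} says that a Wyner-Ziv code followed by a wiretap code attains the optimal distortion
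\begin{equation}\label{dstar}
D^{*}=\sigma_t^2\,2^{-2(C_s+I_\epsilon)}.
\end{equation}
Here $\sigma_t^2$ is the variance of the source given the side information, $C_s$ is the secrecy capacity, and $I_\epsilon$ is the leakage rate, which cannot exceed the capacity of the eavesdropper's channel. They also give hybrid digital-analog schemes with the same distortion.

The proof in \cite{BP} rests on Wyner-Ziv coding by joint typicality, on the wiretap coding theorem, and on a quoted converse. The first of these is the hardest to prove from scratch. One must show that a codeword covers the source and that this codeword is also typical with side information that the encoder never saw, all for continuous alphabets and an unbounded distortion measure. Nested lattices \cite{ZSE} and the likelihood encoder \cite{SCP} offer other routes, through the existence of good lattices and through soft covering, respectively. The shortest route known to us is that of Li and Anantharam \cite{LA}. Their Wyner-Ziv proof takes a few lines once one has a Poisson process codebook, the mapping theorem for such processes, and their Poisson matching lemma. In \cite{PK}, a comparable matching lemma is derived for ensemble rejection sampling.

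In this paper we prove the theorem without these tools. The source codebook is a list of uniform points in a cube. The encoder finds the first point near the source and sends its position modulo the number of messages. The decoder finds the first point with that residue near the side information. Such a search succeeds almost surely, so there is no covering lemma. Its error is exactly independent of the source, so there is no Markov lemma. Only earlier points can mislead the decoder, so a union bound does the work of the matching lemma. The method is tailored to squared error and does not aim at the general one-shot bounds of \cite{LA}. The wiretap code and the converse follow classical arguments, which we give in full. Section~\ref{sec:rel} identifies the borrowed ideas. The proof is complete at the end of Section~\ref{sec:sep}, and Section~\ref{sec:hyb} is a further application to hybrid coding.

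\section{Preliminaries And Related Works}

\subsection{Notation}

Signals are vectors in $\R^n$, and the block length $n$ is suppressed. Logarithms are to base $2$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. We write $\B(a)=\{x\in\R^n:\|x\|^2\le na\}$ and use $|\cdot|$ for volume, so that $|\B(a)|/|\B(b)|=(a/b)^{n/2}$. Every linear estimate below is evaluated with the identity
\begin{equation}\label{lin}
(1-\lambda)^2a+\lambda^2b=\frac{ab}{a+b}\qquad\text{for }\lambda=\frac{a}{a+b}.
\end{equation}
From information theory we use the chain rule, data processing, Fano's inequality, and the Gaussian maximum entropy bound: for a random vector $A\in\R^n$ and any function $g$ of an observation $O$,
\begin{equation}\label{maxent}
h(A|O)\le\frac n2\log\Big(\frac{2\pi e}{n}\,\E\|A-g(O)\|^2\Big).
\end{equation}

\subsection{System Model And Problem Statement}

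\underline{Source Model}: The source is $V=V'+T$. The side information $V'$ and the unknown part $T$ are independent, each has i.i.d.\ zero-mean Gaussian components, and those of $T$ have variance $\sigma_t^2>0$.

\underline{Channel Model}: The input satisfies $\E\|X\|^2\le nP$, where $P>0$. The intended receiver and the eavesdropper observe, respectively,
\[
Y=X+W,\qquad Z=X+W'.
\]
The noises $W\sim\mathcal N(0,N_1\mathbf I)$ and $W'\sim\mathcal N(0,N_2\mathbf I)$ are independent of $(V',T,X)$, and $0<N_1<N_2$. Put
\[
C_1=\frac12\log\Big(1+\frac P{N_1}\Big),\qquad C_2=\frac12\log\Big(1+\frac P{N_2}\Big),\qquad C_s=C_1-C_2 .
\]

\underline{Coding Scheme}: The encoder produces $X$ from $V$ and private randomness, as in the wiretap code used in \cite{BP}. The decoder produces $\hat V$ from $(Y,V')$, with distortion $D_n=\frac1n\E\|V-\hat V\|^2$. All codebooks are fixed and public. A scheme is \emph{separation based} if a source encoder maps $V$ to a message $M$ in a finite set, a channel code delivers an estimate $\hat M$ computed from $Y$ alone, and a source decoder maps $(\hat M,V')$ to $\hat V$.

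\underline{Secrecy Requirements}: Secrecy is measured by the leakage rate $\frac1nI(V;Z)$.

\begin{defi}
A scheme, that is, a sequence of codes indexed by $n$, achieves distortion $D$ at leakage $I_\epsilon$ if $\limsup_n D_n\le D$ and $\limsup_n\frac1nI(V;Z)\le I_\epsilon$.
\end{defi}

By (\ref{maxent}), every code satisfies
\begin{equation}\label{cap}
I(V;Z)\le I(X;Z)=h(Z)-h(W')\le nC_2 .
\end{equation}
Thus $0\le I_\epsilon\le C_2$ covers all possible leakage rates. This range is left implicit in \cite{BP}. A larger allowance is equivalent to $I_\epsilon=C_2$, and (\ref{dstar}) must then be evaluated at $C_2$.

\subsection{Related Works}\label{sec:rel}

\subsubsection{Digital Wiretap Channel}

The three lemmas here are classical. Codewords drawn from a ball go back to \cite{Sh49b}, the scaling of the channel output is as in \cite{EZ,Fo}, and the leakage bound is Wyner's argument \cite{Wy75}.

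\begin{lem}\label{lem:ball}
Let $A$ take values in $\B(a)$, let $G\sim\mathcal N(0,b\mathbf I)$ be independent of $A$, and let $s>a+b$, with $a,b,s$ fixed. Then $A+G\in\B(s)$ w.h.p.
\end{lem}

\begin{IEEEproof}
Given $A$, the variable $\|A+G\|^2$ has mean $\|A\|^2+nb\le n(a+b)$ and variance $4b\|A\|^2+2nb^2\le n(4ab+2b^2)$. Apply Chebyshev's inequality.
\end{IEEEproof}

\begin{lem}\label{lem:pack}
Let $0\le r<\frac12\log(1+P/N)$, and draw $O(2^{nr})$ independent uniform points of $\B(P)$. If a prescribed one of them, $X$, is observed through independent noise $G\sim\mathcal N(0,N\mathbf I)$, then a decoder that knows the points finds its index w.h.p., uniformly in the index.
\end{lem}

\begin{IEEEproof}
Put $\beta=P/(P+N)$ and choose $s$ with $PN/(P+N)<s<P2^{-2r}$. The decoder looks for a unique point in the ball $\beta(X+G)+\B(s)$. By (\ref{lin}) and Lemma~\ref{lem:ball} applied to $(1-\beta)X-\beta G$, this ball contains $X$ w.h.p. The other points are independent of the ball, so the probability that it contains one of them is $O(2^{nr}(s/P)^{n/2})$, which tends to $0$.
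\end{IEEEproof}

\begin{lem}\label{lem:wire}
Let $R>0$, $0\le R'<C_2$ and $R+R'<C_1$. There are channel codes with $K=\lceil2^{nR}\rceil$ messages, randomized encoders and inputs in $\B(P)$ such that, uniformly over all distributions of the message $M$, we have $\hat M=M$ w.h.p.\ and $\frac1nI(M;Z)\le C_2-R'+o(1)$.
\end{lem}

\begin{IEEEproof}
Fill an array of $2K$ rows and $L=\lceil2^{nR'}\rceil$ columns with independent uniform points of $\B(P)$. To send row $m$, transmit its entry in a uniformly random column $J$. Lemma~\ref{lem:pack}, applied to the whole array, recovers $m$ from $Y$. Applied to row $m$, it recovers $J$ from $(m,Z)$. Let $e(m)$ be the sum of these two error probabilities for a given array. For some array, the average of $e(m)$ over the rows is at most $\eta_n$, where $\eta_n\to0$. Fix that array and use as messages $K$ rows with $e(m)\le2\eta_n$. By (\ref{cap}) and Fano's inequality,
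\begin{align}
I(M;Z)&=I(M,J;Z)-H(J|M)+H(J|M,Z)\nonumber\\
&\le nC_2-\log L+1+2\eta_n\log L=n(C_2-R')+o(n).\label{leak}
\end{align}
\end{IEEEproof}

\subsubsection{Digital Wyner-Ziv Coding}

The source code of the next section combines three known ideas. Its quantizer is the rejection-sampled universal quantizer of Ling and Li \cite{LL} for a cubic lattice. Letting two parties each take the first acceptable entry of a shared list is the correlated sampling method of Broder, Kleinberg and Tardos, and Holenstein (see \cite{BGH}), and helping the second party with a hash appears in \cite{BR,PK}. Removing the side information by a modulo operation comes from lattice coding \cite{ZSE,KZ}. For general distributions, plain rejection sampling gives weaker matching guarantees than the Poisson construction \cite{PK}. Our observation is that it suffices for the optimal Gaussian Wyner-Ziv rate when both acceptance regions are balls.

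\section{Separation Based Scheme With Wyner-Ziv Coding}\label{sec:sep}

We first build the source code. We then attach the wiretap code and prove that the resulting scheme is optimal.

\subsection{The Wyner-Ziv Code}

Since the receiver knows $V'$, its task is to estimate $T$.

\begin{lem}\label{lem:wz}
Let $R>0$, $K=\lceil2^{nR}\rceil$ and $D>\sigma_t^22^{-2R}$. There are a constant $s$ and, for each $n$, deterministic maps $V\mapsto M\in\{0,\dots,K-1\}$ and $(M,V')\mapsto\hat T\in\B(s)$ such that $T-\hat T\in\B(D)$ w.h.p.
\end{lem}

\begin{IEEEproof}
Take $d$ slightly larger than $\sigma_t^2/(2^{2R}-1)$, and then $s$, so that
\begin{equation}\label{par}
\frac{\sigma_t^2d}{\sigma_t^2+d}<D,\qquad \sigma_t^2+d<s<d\,2^{2R}.
\end{equation}
Put $\gamma=\sigma_t^2/(\sigma_t^2+d)$. The cube $Q=[-\ell/2,\ell/2)^n$ of side $\ell=3\sqrt{ns}$ contains $\B(s)$. Write $[x]\in Q$ for $x$ reduced modulo $\ell$ in each coordinate.

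\emph{Codebook Generation}: Draw $U_0,U_1,\dots$ independently and uniformly from $Q$.

\emph{Encoding}: Let $\tau$ be the least $i$ with $[U_i-V]\in\B(d)$. Send $M=\tau\bmod K$.

\emph{Decoding}: Find the least $i\equiv M\pmod K$ with $[U_i-V']\in\B(s)$, and output $\hat T=\gamma[U_i-V']$. (On either side, the output is $0$ if no such $i$ exists.)

\emph{Analysis}: Let $p=|\B(d)|/|Q|$ and $q=|\B(s)|/|Q|$. Given $(V',T)$, the points $[U_i-V]$ are independent and uniform on $Q$. Hence $\tau$ is geometric with mean $(1-p)/p$, and $F=[U_\tau-V]$ is uniform on $\B(d)$ and independent of $T$. By Lemma~\ref{lem:ball}, (\ref{lin}) and (\ref{par}), w.h.p.
\[
T+F\in\B(s)\qquad\text{and}\qquad(1-\gamma)T-\gamma F\in\B(D).
\]
Now $U_\tau-V'\equiv T+F$ modulo $\ell$. The first inclusion therefore gives $[U_\tau-V']=T+F$, so $\tau$ passes the decoder's test. The second then gives $T-\hat T\in\B(D)$, unless the decoder stops before $\tau$.

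At most $\tau/K$ indices $i<\tau$ are congruent to $M$. Given $(V',T,\tau)$, each such $U_i$ is uniform on the part of $Q$ that the encoder rejects, so it passes the decoder's test with probability at most $q/(1-p)$. The decoder thus stops early with probability at most
\begin{equation}\label{key}
\frac{\E\tau}{K}\cdot\frac q{1-p}=\frac q{Kp}\le\Big(\frac s{d\,2^{2R}}\Big)^{n/2}\longrightarrow0 .
\end{equation}
For each $n$, fix a codebook whose failure probability is at most the average.
\end{IEEEproof}

\subsection{Secure Digital Wyner-Ziv Coding Scheme}

\begin{thm}[Theorem 2 of \cite{BP}]\label{thm:main}
Let $N_1<N_2$ and $0\le I_\epsilon\le C_2$. A separation based scheme achieves the distortion $D^*=\sigma_t^22^{-2(C_s+I_\epsilon)}$ at leakage $I_\epsilon$, and no scheme of any kind achieves a smaller distortion at that leakage.
\end{thm}

\begin{IEEEproof}
\emph{Achievability}: Fix $\theta\in(0,1)$ and put
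\[
R=\theta(C_s+I_\epsilon),\qquad R'=\theta(C_2-I_\epsilon),\qquad D=\sigma_t^22^{-2R}/\theta .
\]
Then $R'<C_2$ and $R+R'=\theta C_1<C_1$. Send the message of Lemma~\ref{lem:wz} with the code of Lemma~\ref{lem:wire}, compute $\hat T$ from $(\hat M,V')$, and output $\hat V=V'+\hat T$. Since $V\to M\to Z$ is a Markov chain, the leakage rate is at most $C_2-R'+o(1)$.

By the two lemmas, the event $\mathcal E=\{T-\hat T\notin\B(D)\}$ has vanishing probability. We always have $\|T-\hat T\|^2\le2\|T\|^2+2ns$, and $\E\|T\|^4\le3n^2\sigma_t^4$. Hence, by the Cauchy-Schwarz inequality,
\begin{equation}\label{mse}
D_n\le D+2\big(\sqrt3\,\sigma_t^2+s\big)\sqrt{\Pr(\mathcal E)}=D+o(1).
\end{equation}
As $\theta\to1$ we have $D\to D^*$ and $C_2-R'\to I_\epsilon$. Letting $\theta$ tend to $1$ slowly enough with $n$ gives the required scheme.

\emph{Converse}: We use the usual device of revealing $Z$ to the intended receiver (see, e.g., \cite{KW}). Neither distortion nor leakage depends on how $W$ and $W'$ are coupled. So take $Z=Y+W''$, where $W''$ is independent Gaussian noise of variance $\Delta=N_2-N_1$ per component. Then $V'\to V\to X\to Y\to Z$ is a Markov chain, and every code satisfies
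\begin{align}
\frac n2\log\frac{\sigma_t^2}{D_n}
&\stackrel{(a)}{\le}h(V|V')-h(V|V',Y)=I(V;Y|V')\nonumber\\
&\stackrel{(b)}{\le}I(V;Y)\stackrel{(b)}{=}I(V;Z)+I(V;Y|Z)\stackrel{(b)}{\le}I(V;Z)+I(X;Y|Z),\label{conv}
\end{align}
where $(a)$ is (\ref{maxent}) and the steps $(b)$ use the Markov chain. Next, $\E\|Y\|^2\le n(P+N_1)$ and $Y-\lambda Z=(1-\lambda)Y-\lambda W''$. So (\ref{maxent}) and (\ref{lin}), with $a=P+N_1$ and $b=\Delta$, give
\begin{align*}
I(X;Y|Z)&=h(Y|Z)-h(W|W+W'')\\
&\le\frac n2\log\frac{(P+N_1)\Delta}{P+N_2}-\frac n2\log\frac{N_1\Delta}{N_2}=nC_s .
\end{align*}
Thus $D_n\ge\sigma_t^2\,2^{-2(C_s+I(V;Z)/n)}$ for every $n$, which proves the converse.
\end{IEEEproof}

\emph{Remark 1}: In \cite{BP} the leakage is fixed at $I_\epsilon$, whereas Definition~1 only bounds it. By the last inequality, the leakage rate of the scheme above converges to exactly $I_\epsilon$.

\emph{Remark 2}: The theorem would be false without randomization at the encoder. A deterministic encoder with $I_\epsilon=0$ has $I(X;Z)=I(V;Z)=o(n)$. The entropy power inequality $2^{2h(Z)/n}\ge2^{2h(Y)/n}+2\pi e\Delta$ then forces $I(X;Y)=o(n)$, and (\ref{conv}) gives $\liminf_n D_n\ge\sigma_t^2>D^*$.

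\section{Secure Hybrid Coding and SNR Mismatch Analysis}\label{sec:hyb}

Moving the congruence condition from the decoder's search to the encoder's turns the code of Lemma~\ref{lem:wz} into a joint source-channel code. The result is a version of the first hybrid scheme of \cite{BP}, whose non-secure ancestors are in \cite{KZ,WNC}, and it has the distortion computed in \cite[Section~V]{BP}. We do not treat the superimposed schemes of \cite{BP}. Put
\[
\mu(N)=\frac{PN}{P+N},\qquad\kappa=\mu(N_2)2^{2I_\epsilon}-\mu(N_1)>0 .
\]

\begin{thm}
Let $N_1<N_2$ and $0\le I_\epsilon\le C_2$. There is one sequence of randomized encoders such that, for every actual noise variance $N_{1a}\in(0,N_1]$ known to the intended receiver, the distortion
\[
D_a=\frac{\sigma_t^2\,\mu(N_{1a})}{\kappa+\mu(N_{1a})}
\]
is achieved at leakage $I_\epsilon$. In particular, $D_a=D^*$ at $N_{1a}=N_1$, and $D_a=O(N_{1a})$ as $N_{1a}\to0$.
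\end{thm}

\begin{IEEEproof}
Fix $\theta\in(0,1)$. Let $k=\sqrt{\theta\kappa}/\sigma_t$, $R'=\theta(C_2-I_\epsilon)$ and $L=\lceil2^{nR'}\rceil$. Since $\kappa+\mu(N_1)=P2^{-2(C_2-I_\epsilon)}\le P2^{-2R'}$, we can choose $s$ with $\theta\kappa+\mu(N_1)<s<P2^{-2R'}$.

\emph{Codebook Generation}: Take $Q$, $[\cdot]$ and $U_0,U_1,\dots$ as in Lemma~\ref{lem:wz}, now with $\ell=3\sqrt{nP}$. Then $p=|\B(P)|/|Q|\le2/3$.

\emph{Encoding}: Choose $J$ uniformly in $\{0,\dots,L-1\}$. Let $\tau$ be the least $i\equiv J\pmod L$ with $[U_i-kV]\in\B(P)$, and send $X=[U_\tau-kV]$.

\emph{Decoding}: Put $\beta=P/(P+N_{1a})$ and $\gamma=\theta\kappa/(\theta\kappa+\mu(N_{1a}))$. Let $S$ be the first of the points $[U_i-kV'-\beta Y]$ that lies in $\B(s)$, and output $\hat V=V'+\gamma S/k$. As before, a search that finds nothing returns $0$.

\emph{Analysis}: The input $X$ is uniform on $\B(P)$ and independent of $(T,W)$. Modulo $\ell$,
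\[
U_\tau-kV'-\beta Y\equiv S_0:=kT+(1-\beta)X-\beta W .
\]
By (\ref{lin}), the sum $a+b$ of Lemma~\ref{lem:ball} equals $\theta\kappa+\mu(N_{1a})<s$ for $S_0$. For $T-\gamma S_0/k$ it equals $\sigma_t^2\mu(N_{1a})/(\theta\kappa+\mu(N_{1a}))<D_a/\theta$. So w.h.p.\ either $V-\hat V\in\B(D_a/\theta)$ or the decoder stops before $\tau$. Given $(V',T,W,J,\tau,U_\tau)$, each earlier $U_i$ is uniform on $Q$ or on a subset of relative volume $1-p\ge1/3$. Also $\E\tau\le L/p$. The probability of stopping early is therefore at most
\[
\frac Lp\cdot\frac{3|\B(s)|}{|Q|}=3L(s/P)^{n/2}\longrightarrow0 .
\]
Given $V$, the $L$ possible inputs are independent and uniform on $\B(P)$. Since $R'<C_2$, Lemma~\ref{lem:pack} recovers $J$ from $(V,Z)$ and the codebook w.h.p.

For any finite set of values of $N_{1a}$, fix codebooks for which the sum of all these failure probabilities tends to $0$. The calculation (\ref{leak}), with $V$ in place of $M$, bounds the leakage rate by $C_2-R'+o(1)$. The calculation (\ref{mse}), with $s/k^2$ in place of $s$, bounds the distortion by $D_a/\theta+o(1)$. Now, slowly with $n$, let $\theta\to1$ and let the finite set exhaust the rational multiples of $N_1$ in $(0,N_1]$. The claim extends to all other $N_{1a}$ because $D_a$ is continuous and, as the receiver can add noise, the minimum mean-squared error is nondecreasing in $N_{1a}$.
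\end{IEEEproof}

\section{Conclusions}

We gave a self-contained proof that separation is optimal for a Gaussian source on a degraded Gaussian wiretap channel with side information at the intended receiver, for randomized encoders and every leakage rate in $[0,C_2]$. The Wyner-Ziv part reduced to Chebyshev's inequality and the union bound (\ref{key}). The same list search also gave a hybrid scheme that is optimal at the designed SNR and improves above it.

\begin{thebibliography}{99}
\bibitem{Sh49a}
C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, pp. 656--715, 1949.
\bibitem{Wy75}
A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, pp. 1355--1387, 1975.
\bibitem{LH78}
S. K. Leung-Yan-Cheong and M. E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 4, 1978.
\bibitem{WZ76}
A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1, 1976.
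\bibitem{Wy78}
A. D. Wyner, ``The rate-distortion function for source coding with side information at the decoder II: General sources,'' \emph{Information and Control}, vol. 38, pp. 60--80, 1978.
\bibitem{Ya97}
H. Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 3, 1997.
\bibitem{Me08}
N. Merhav, ``Shannon's secrecy system with informed receivers and its application to systematic coding for wiretapped channels,'' arXiv:cs/0611129, 2006.
\bibitem{VPS}
J. Villard, P. Piantanida, and S. Shamai, ``Secure transmission of sources over noisy channels with side information at the receivers,'' arXiv:1201.2315, 2012.
\bibitem{BP}
G. Bagherikaram and K. N. Plataniotis, ``Secure hybrid digital-analog coding with side information at the receiver,'' arXiv:1110.3365, 2011.
\bibitem{ZSE}
R. Zamir, S. Shamai, and U. Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 6, 2002.
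\bibitem{SCP}
E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' arXiv:1408.4522, 2014.
\bibitem{LA}
C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.
\bibitem{PK}
B. Phan and A. Khisti, ``Channel simulation and distributed compression with ensemble rejection sampling,'' arXiv:2510.05552, 2025.
\bibitem{Sh49b}
C. E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE}, vol. 37, pp. 10--21, 1949.
\bibitem{EZ}
U. Erez and R. Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 10, 2004.
\bibitem{Fo}
G. D. Forney, Jr., ``On the role of MMSE estimation in approaching the information-theoretic limits of linear Gaussian channels: Shannon meets Wiener,'' arXiv:cs/0409053, 2004.
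\bibitem{LL}
C. W. Ling and C. T. Li, ``Rejection-sampled universal quantization for smaller quantization errors,'' arXiv:2402.03030, 2024.
\bibitem{BGH}
M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan, ``Optimality of correlated sampling strategies,'' \emph{Theory of Computing}, vol. 16, no. 12, pp. 1--18, 2020.
\bibitem{BR}
M. Braverman and A. Rao, ``Information equals amortized communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, 2014.
\bibitem{KZ}
Y. Kochman and R. Zamir, ``Joint Wyner-Ziv/dirty paper coding by modulo-lattice modulation,'' arXiv:0801.0815, 2008.
\bibitem{KW}
A. Khisti and G. W. Wornell, ``Secure transmission with multiple antennas II: The MIMOME wiretap channel,'' arXiv:1006.5879, 2010.
\bibitem{WNC}
M. P. Wilson, K. Narayanan, and G. Caire, ``Joint source channel coding with side information using hybrid digital analog codes,'' arXiv:0802.3851, 2008.
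\end{thebibliography}

\end{document}
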